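\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\va}{{\bm{a}}}
\newcommand{\uu}{{\bm{u}}}
\newcommand{\vv}{{\bm{v}}}
\newcommand{\xx}{{\bm{x}}}
\newcommand{\yy}{{\bm{y}}}
\newcommand{\xxi}{{\bm{\xi}}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
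\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\Asum}{\mathop{\text{A-}\!\sum}}
\DeclareMathOperator{\sign}{sign}
\newtcolorbox{methodbox}{enhanced,breakable,colback=black!4,colframe=black!35,boxrule=0.5pt}
\allowdisplaybreaks

\title{Ghosts in Neural Networks with Measure-Valued Parameters:\\
Ridgelet Expansion, Bias Moments and General Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the null space and the general solution of the depth-two network
equation $S[\mu]=f$ when the parameter is a measure. Sonoda, Ishikawa and
Ikeda solved this equation on a Hilbert space of densities, which contains no
finite network and represents only square-integrable targets. We allow every
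non-polynomial tempered activation and every finite measure having the moments
that the activation requires. For an explicit orthonormal basis, each such
measure is the Abel sum of a unique ridgelet series, with a total-variation
bound independent of the dimension. The measure represents a polynomial
exactly when every term is null. For densities, the sum converges in norm if
and only if the low-order moments in the bias vanish. For ReLU, $\tanh$, GELU
and other standard activations, the ridgelet null elements consequently span a
closed subspace of infinite codimension in the null space, and we construct an
explicit complement. Finally, the ridgelet particular solution has minimal
total variation up to a dimension-free factor for the Gaussian activation,
whereas for $\tanh$, softplus and GELU no choice of solutions is Lipschitz in
the target.
\end{abstract}

\section{Introduction}
We begin with the equation and the class in which it is to be solved, outline
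the summation method, and compare the results with earlier work.

\subsection{Network Equation for Measures and Scope}

A complex measure $\mu$ on slopes $\va\in\RR^m$ and biases $b\in\RR$ defines
the network
\begin{equation}
 S[\mu](\xx)=\int\sigma(\va\cdot\xx-b)\dd\mu(\va,b).
 \label{eq:network}
\end{equation}
Finite sums of point masses give the networks used in practice, and densities
give networks of continuous width. Elements of $\ker S$, called \emph{ghosts}
or \emph{null elements}, account for all the ambiguity in recovering $\mu$
from $S[\mu]$.

\citet{SII} described this ambiguity through the ridgelet transform
$R[g;\rho](\va,b)=\int g(\xx)\overline{\rho(\va\cdot\xx-b)}\dd\xx$, which
satisfies $S[R[g;\rho]]=(\!(\sigma,\rho)\!)g$ for a scalar
$(\!(\sigma,\rho)\!)$. They constructed a Hilbert space
$\cG\subset L^2(\RR^{m+1})$ on which $S$ is bounded into $L^2(\RR^m)$. Their
structure theorem says that, for an orthonormal basis $\{e_i\}$ of
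$L^2(\RR^m)$, the solutions of $S[\gamma]=f$ in $\cG$ are the series
\begin{equation}
 \gamma=R[f;\rho_0]+\sum_{i\ge1}R[e_i;\rho_i],
 \qquad (\!(\sigma,\rho_0)\!)=1,\quad (\!(\sigma,\rho_i)\!)=0 .
 \label{eq:SII}
\end{equation}
As they point out, $\cG$ contains no point mass and need not contain a given
Schwartz density. Its range also omits the function computed by a single ReLU
or $\tanh$ neuron. Their results on measures concern the discretization of
given null elements and some exact finite relations.

We prove a structure theorem in the class where \eqref{eq:network} converges
absolutely. If $\sigma$ grows like $|z|^r$, we take all measures with a finite
$r$th moment. A further weight accommodates activations that are only tempered
distributions. No smoothness of the parameter and no decay of the target are
assumed.

\subsection{Abel summation method for the general solution}

The convergence of \eqref{eq:SII} comes from Parseval's identity, which gives
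no control of total variation. We replace it by a probabilistic formula for
damped sums.

\begin{methodbox}
\textbf{Abel summation method.}
Write the input frequency as $\xxi=e^{y}\uu$ with $|\uu|=1$, and build the
basis $\{e_i\}$ from the eigenfunctions of
\[
 -\partial_y^2-\Delta_{\mathbb S^{m-1}}+e^{2y}+e^{-2y}+m^2/4 .
\]
Let $\lambda_i$ be the eigenvalues. Multiply the $i$th term of the ridgelet
series of $\mu$ by $e^{-t\lambda_i}$, and call the sum $P_t[\mu]$.

If $\omega$ is the frequency dual to $b$, then ridgelet transforms depend on
the slope through $\xxi=\omega\va$. The differential part of the operator
therefore dilates and rotates $\va$ at random, in the same way for every
$\omega$. Along each random path, the Feynman--Kac formula turns the potential
into a multiplier
\[
 \exp\bigl(-X^+\omega^2|\va|^2\bigr)\,
 \exp\bigl(-X^-\omega^{-2}|\va|^{-2}\bigr),\qquad X^\pm>0 .
\]
The first factor is a narrow Gaussian average in $b$. The second is the
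identity minus a wide average in $b$. Their norms on measures do not depend on
$X^\pm$, $\va$ or $m$, so $P_t$ is uniformly bounded.

As $t\downarrow0$, the wide average escapes to $|b|=\infty$, and $P_t[\mu]$
tends weak-* to $\mu$. The escaping part tends to zero in norm when the
low-order moments of $\mu$ in $b$ vanish.
\end{methodbox}

Proposition~\ref{prop:FK} and Theorem~\ref{thm:main} make this outline precise.

\subsection{Related Work and Context}

\subsubsection{Ridgelet Transforms and Null Spaces}
Ridgelet analysis goes back to \citet{Murata}, \citet{Rubin} and
\citet{Candes}, and \citet{SM} extended it to unbounded activations.
\citet{KPSV} developed analysis and synthesis for distributions modulo
polynomials. The pointwise estimate behind our Lemma~\ref{lem:term} is a
version of their Theorem~4.1. The closest work is \citet{SII}. The separated
Fourier form of a ridgelet transform, the series \eqref{eq:SII} and the formula
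for its coefficients are theirs.

\subsubsection{Measures with Normalized Slopes}
When slopes lie on the unit sphere, synthesis is a filtered back-projection.
This underlies the Radon-domain theories of \citet{Ongie} and \citet{Parhi} for
ReLU and related homogeneous activations. \citet{Unser} gave conditions under
which the kernel of back-projection is complemented. \citet{Dus} obtained a
linear norm-minimizing selection for activations with even regularized
spectrum, among measures with absolutely continuous angular marginal. For a
non-homogeneous activation, normalizing the slopes changes the model. Here the
length of the slope is free, and Theorem~\ref{thm:select} shows that bounded
linear selection can then fail.

\subsubsection{Tools from Harmonic Analysis}
Two ingredients have classical models \citep{Katz}: measures on the circle are
recognized by bounded Abel means, and wide averages of an integrable function
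with mean zero tend to zero in $L^1$. The variables $X^\pm$ are exponential
functionals of Brownian motion \citep{Yor}. Replacing each neuron by a
one-dimensional network is a device used by \citet{Heeringa} to compare Barron
spaces. The positive half of Theorem~\ref{thm:select} follows the
integrable-kernel principle of \citet{FG}. Its negative half has a precedent in
affine synthesis from $\ell^1$ to $L^1$, which is surjective \citep{BL} but has
no linear solution algorithm \citep{Terekhin}.

\subsection{Contributions and Organization}

Sections~\ref{sec:spaces} and~\ref{sec:basis} introduce the spaces, the basis
and the formula for $P_t$. The main result, Theorem~\ref{thm:main}, extends
\eqref{eq:SII} to measures, characterizes the coefficient sequences that occur,
and identifies the closed span of the ridgelet null elements for every
activation. Theorem~\ref{thm:second} determines the rest of the null space for
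activations with homogeneous asymptotics, and Section~\ref{sec:examples} gives
examples. Section~\ref{sec:select} asks whether a particular solution can be
chosen stably. Section~\ref{sec:discussion} records the limits of the results.
Full proofs are in the appendix.

\section{Parameter Measures: Spaces, Coefficients, and Reconstruction}
\label{sec:spaces}

The activation sees a parameter only through the distribution of the
preactivation $\va\cdot\xx-b$. We use this distribution to define both the
network and the ridgelet coefficients.

\subsection{Activations and the Synthesis Operator}

Let $m\ge1$ and $\Theta:=(\RR^m\setminus\{0\})\times\RR$. Neurons with $\va=0$
are constant and are left out. We write
$\widehat g(\xxi)=\int g(\xx)e^{-\ii\xx\cdot\xxi}\dd\xx$, and we denote the
same transform in one variable, in particular in the bias, by ${}^\sharp$. The
pairing $\ip{\cdot,\cdot}$ is bilinear.

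\begin{definition}[Activation, parameter, and coefficient spaces]
Fix a real $r\ge0$ and an integer $q\ge0$. Put $k:=\lfloor r\rfloor$ and
\[
 w(\va,b):=(1+|\va|+|b|)^r(1+|\va|^{-1})^q .
\]
The class $\cA^{r,q}$ consists of the distributions
$\sigma=\sum_{j=0}^q\partial^js_j$ with $s_j$ Borel and
$|s_j(z)|\le C(1+|z|)^r$. Let $\cM=C_0(\Theta)^*$ be the finite complex
measures, let $\cM_w$ be those with $\|\mu\|_w:=\int w\dd|\mu|<\infty$, and let
$\cL_w\subset\cM_w$ be the subspace of densities. The coefficient space
$\cC\subset L^1(\RR)$ has the norm
$\|\psi\|_\cC:=\sum_{j=0}^q\int(1+|z|)^r|\psi^{(j)}(z)|\dd z$.
\end{definition}

By Schwartz's structure theorem, every tempered distribution lies in some
$\cA^{r,q}$. Each $\sigma\in\cA^{r,q}$ extends from the dense subspace
$\Sch(\RR)$ to a bounded functional on $\cC$. Every $\cM_w$ contains all finite
sums of point masses on $\Theta$.

For $\mu\in\cM$ and $\varphi\in\Sch(\RR^m)$, let $\Psi[\mu;\varphi]$ be the
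density of the image of $\varphi(\xx)\dd\xx\dd\mu(\va,b)$ under
$(\xx,\va,b)\mapsto\va\cdot\xx-b$. If $\uu=\va/|\va|$ and $\varphi_\uu(p)$ is
the integral of $\varphi$ over $\{\uu\cdot\xx=p\}$, then
\begin{align}
 \Psi[\mu;\varphi](z)
 &=\int|\va|^{-1}\varphi_\uu\Bigl(\frac{z+b}{|\va|}\Bigr)\dd\mu(\va,b),
 \label{eq:Psi}\\
 \Psi[\mu;\varphi]^\sharp(-\omega)
 &=\int\widehat\varphi(-\omega\va)e^{-\ii\omega b}\dd\mu(\va,b).
 \label{eq:Psi.hat}
\end{align}
Each $z$-derivative in \eqref{eq:Psi} costs a factor $|\va|^{-1}$, and
$1+|\va\cdot\xx-b|\le(1+|\va|+|b|)(1+|\xx|)$. Hence
\begin{equation}
 \|\Psi[\mu;\varphi]\|_\cC
 \le\|\mu\|_w\sum_{j=0}^q\int(1+|\xx|)^r|\nabla^j\varphi(\xx)|\dd\xx .
 \label{eq:Psi.bound}
\end{equation}

\begin{definition}[Synthesis operator]
For $\sigma\in\cA^{r,q}$, define $S:\cM_w\to\Sch'(\RR^m)$ by
$\ip{S[\mu],\varphi}:=\ip{\sigma,\Psi[\mu;\varphi]}$.
\end{definition}

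By \eqref{eq:Psi.bound}, $\ker S$ is closed in $\cM_w$. For $q=0$, Fubini's
theorem identifies $S[\mu]$ with the absolutely convergent integral
\eqref{eq:network}, up to equality almost everywhere.

\subsection{Ridgelet Transforms and Bias Moments}

It is convenient to index a ridgelet transform by its coefficient $\psi$, on
which it depends linearly.

\begin{definition}[Ridgelet transform]
Let $g\in L^1(\RR^m)$ and $\psi\in L^1(\RR)$, at least one of them Schwartz.
The continuous function $R_\psi[g]$ on $\Theta$ is defined by
\begin{equation}
 R_\psi[g]^\sharp(\va,\omega)
 :=(2\pi)^{-m}|\omega|^m\,\widehat g(\omega\va)\,\psi^\sharp(-\omega).
 \label{eq:R}
\end{equation}
\end{definition}

In the notation of \eqref{eq:SII}, this is $R[g;\rho]$ with
$\overline{\rho^\sharp(\omega)}=(2\pi)^{-m}|\omega|^m\psi^\sharp(-\omega)$, and
$(\!(\sigma,\rho)\!)$ becomes $\ip{\sigma,\psi}$.

\begin{lemma}[Reconstruction]\label{lem:reconst}
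If $R_\psi[g]\in L^1(\Theta)$, then
$\Psi[R_\psi[g];\varphi]=\ip{g,\varphi}\psi$ for all $\varphi\in\Sch(\RR^m)$.
If moreover $R_\psi[g]\in\cL_w$ and $\psi\in\cC$, then
$S[R_\psi[g]]=\ip{\sigma,\psi}g$.
\end{lemma}
\begin{proof}
For $\omega\ne0$, insert \eqref{eq:R} in \eqref{eq:Psi.hat} and substitute
$\xxi=\omega\va$. By Parseval's formula the result is
$\ip{g,\varphi}\psi^\sharp(-\omega)$. Both sides are continuous at $\omega=0$.
This gives the first claim, and pairing with $\sigma$ gives the second.
\end{proof}

\begin{definition}[Bias moments]
For $\mu\in\cM_w$ and $0\le j\le k$, let $M_j[\mu]$ be the image of
$b^j\dd\mu(\va,b)$ under $(\va,b)\mapsto\va$. We call $\mu$ \emph{balanced} if
$M_0[\mu]=\dots=M_k[\mu]=0$. We call $\gamma\in\cL_w$ \emph{separated} if
$\gamma^\sharp(\va,\omega)=G(\omega\va)H(\omega)$ almost everywhere for some
measurable functions $G$ and $H$.
\end{definition}

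The separated densities include all ridgelet transforms that belong to $\cL_w$,
in the sense of \eqref{eq:R} or of \citet{SII}. They obey a constraint that is
invisible in $L^2$.

\begin{lemma}[Moment obstruction]\label{lem:moment}
Every separated element of $\cL_w$ is balanced.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:moment}. A first nonzero moment would be an integrable
eigenfunction of a dilation.
\end{proof}

\section{The Basis and Its Abel Means}\label{sec:basis}

The basis below depends only on $m$. It serves all activations and all weights
at once.

\subsection{Construction and Term Estimates}

Put $V(y):=e^{2y}+e^{-2y}$. Let $\{v_n\}_{n\ge0}$ be a real orthonormal
eigenbasis of $-\partial_y^2+V$ in $L^2(\RR)$, with increasing eigenvalues
$\varepsilon_n$. Let $Y$ run over an orthonormal basis of spherical harmonics
on $\mathbb S^{m-1}$, and let $\ell$ be the degree of $Y$. For $m=1$ we use
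counting measure on $\{\pm1\}$, and $\ell\in\{0,1\}$.

\begin{definition}[Basis]
Enumerate the pairs $(n,Y)$ by $i\ge1$ and set
\begin{equation}
 \widehat e_i(\xxi):=(2\pi)^{m/2}|\xxi|^{-m/2}v_n(\log|\xxi|)Y(\xxi/|\xxi|),
 \qquad
 \lambda_i:=\varepsilon_n+\ell(\ell+m-2)+m^2/4 .
 \label{eq:basis}
\end{equation}
\end{definition}

Polar coordinates show that $\{e_i\}$ is an orthonormal basis of $L^2(\RR^m)$.
We measure decay at both ends of the frequency range by
\[
 [\xxi]:=|\xxi|+|\xxi|^{-1},\qquad
 p_N(g):=\max_{j\le N}\sup_{\xxi\ne0}\,[\xxi]^N|\nabla^j\widehat g(\xxi)| ,
\]
and we write $\Sch_0$ for the Schwartz functions on which every $p_N$ is finite.

\begin{lemma}[Properties of the basis]\label{lem:basis}
For each $N$, $p_N(e_i)$ is bounded by a polynomial in $\lambda_i$. For some
$d$, $\sum_i\lambda_i^{-d}<\infty$. A tempered distribution $f$ is a polynomial
if and only if $\ip{f,\overline{e_i}}=0$ for all $i$.
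\end{lemma}
\begin{proof}
See Appendix~\ref{app:basis}. The decay of $v_n$ follows from the maximum
principle.
\end{proof}

\begin{lemma}[Size of a ridgelet term]\label{lem:term}
There are $C$ and $N$, depending only on $m,r,q$, such that for
$g,\varphi\in\Sch_0(\RR^m)$, $\psi\in\Sch_0(\RR)$ and $\mu\in\cM_w$,
\[
 \|R_\psi[g]\|_w\le Cp_N(g)p_N(\psi),\qquad
 \|R_{\Psi[\mu;\varphi]}[g]\|_w\le Cp_N(g)p_N(\varphi)\|\mu\|_w .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:term}. The second bound is the first one after an affine
change of parameters.
\end{proof}

\subsection{Probabilistic Formula for the Means}

\begin{definition}[Coefficients and Abel means]
For $\mu\in\cM$ and $t>0$, set
\begin{equation}
 \psi_i[\mu]:=\Psi[\mu;\overline{e_i}],\qquad
 P_t[\mu]:=\sum_{i\ge1}e^{-t\lambda_i}R_{\psi_i[\mu]}[e_i].
 \label{eq:Pt}
\end{equation}
\end{definition}

By Lemmas~\ref{lem:basis} and~\ref{lem:term}, the series converges absolutely
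in $L^1(\Theta)$, and in $\cL_w$ when $\mu\in\cM_w$.

For $K\in L^1(\RR)$, write $K_L(y):=L^{-1}K(y/L)$, and let $K\diamond\mu$ be
the image of $K(y)\dd y\dd\mu(\va,b)$ under $(y,\va,b)\mapsto(\va,b+|\va|y)$.
Define two bounded integrable kernels by
\[
 \Gamma^\sharp(\omega):=e^{-\omega^2},\qquad
 \phi^\sharp(\omega):=1-e^{-1/\omega^2}.
\]
Let $B$ be real Brownian motion from $0$ with generator $\partial_y^2$, and put
$W_s:=B_s+ms$. Let $O$ be an independent Brownian motion on $SO(m)$ from the
identity, normalized so that $O_s\uu$ has generator $\Delta_{\mathbb S^{m-1}}$.
For $m=1$, $O_s=1$. Set
\[
 X_t^\pm:=\int_0^te^{\pm2W_s}\dd s,\qquad L_t:=(X_t^-)^{-1/2}.
\]
Finally, let $U_t[\mu]$ be the image of $\Gamma(y)\dd y\dd\mu(\va,b)$ under the
random map
\begin{equation}
 (y,\va,b)\longmapsto\bigl(e^{W_t}O_t\va,\ b+|\va|(X_t^+)^{1/2}y\bigr).
 \label{eq:map}
\end{equation}

\begin{proposition}[Abel means as random averages]\label{prop:FK}
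For $\mu\in\cM$ and $t>0$,
\begin{equation}
 P_t[\mu]=\EE\,U_t\bigl[\mu-\phi_{L_t}\diamond\mu\bigr].
 \label{eq:FK}
\end{equation}
In particular, $\|P_t[\mu]\|_\TV\le C_0\|\mu\|_\TV$ with the absolute constant
$C_0:=1+\|\phi\|_{L^1}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:FK}. The Feynman--Kac formula is applied at each bias
frequency, and the Jacobian of the dilation produces the drift of $W$.
\end{proof}

\section{Null Space and General Solution for Parameter Measures}
\label{sec:main}

From now on $\sigma\in\cA^{r,q}$ is not a polynomial. Then $\sigma^\sharp$ is
not supported at the origin, so we can fix $\psi_0$ with
\begin{equation}
 \psi_0^\sharp\in C_c^\infty(\RR\setminus\{0\}),\qquad\ip{\sigma,\psi_0}=1 .
 \label{eq:psi0}
\end{equation}

\subsection{Ridgelet Expansion}

\begin{definition}[Abel sum]
A sequence $(\psi_i)_{i\ge1}$ in $L^1(\RR)$ has \emph{bounded means} if
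$\gamma_t:=\sum_ie^{-t\lambda_i}R_{\psi_i}[e_i]$ is a convergent series in
$L^1(\Theta)$ for every $t>0$ and $\sup_t\|\gamma_t\|_{L^1}<\infty$. If in
addition $\gamma_t\to\mu$ weak-* in $\cM$ as $t\downarrow0$, we write
$\mu=\Asum_iR_{\psi_i}[e_i]$. For elements of $\cM_w$, convergence is
\emph{narrow} if it holds against every continuous function $F=O(w)$.
\end{definition}

\begin{theorem}[Structure of the null space and general solution for measures]
\label{thm:main}\leavevmode
\begin{enumerate}
\item Every $\mu\in\cM$ has exactly one expansion
$\mu=\Asum_iR_{\psi_i}[e_i]$, and its coefficients are $\psi_i=\psi_i[\mu]$. If
$\mu$ is a density, the means converge in $L^1$ on every slab $\{|b|\le b_0\}$.
Conversely, every sequence with bounded means is the coefficient sequence of
exactly one $\mu\in\cM$.

\item Let $\mu\in\cM_w$, $f\in\Sch'(\RR^m)$ and $f_i:=\ip{f,\overline{e_i}}$.
Then $S[\mu]-f$ is a polynomial if and only if
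\begin{equation}
 \mu=\Asum_{i\ge1}\bigl(f_iR_{\psi_0}[e_i]+R_{\zeta_i}[e_i]\bigr),
 \qquad\zeta_i\in\cC,\quad\ip{\sigma,\zeta_i}=0 .
 \label{eq:general}
\end{equation}
The $\zeta_i$ are unique, and each $R_{\zeta_i}[e_i]$ lies in
$\cL_w\cap\ker S$. If $f\in S[\cM_w]$, in particular if $f=0$, the polynomial
has degree at most $k$. The solutions of $S[\mu]=f$ are then the measures
\eqref{eq:general} in $\cM_w$ that satisfy the $\binom{m+k}{k}$ conditions
\begin{equation}
 \ip{S[\mu]-f,\ p\,e^{-|\xx|^2}}=0,
 \qquad p\text{ a monomial of degree at most }k .
 \label{eq:side}
\end{equation}

\item For $\mu\in\cM_w$, the means $P_t[\mu]$ converge narrowly to $\mu$ if and
only if $\mu$ is balanced. For $\gamma\in\cL_w$, we have
$\|P_t[\gamma]-\gamma\|_w\to0$ if and only if $\gamma$ is balanced. The closed
span $\cN$ in $\cL_w$ of all separated null elements is
\begin{equation}
 \cN=\{\gamma\in\cL_w\cap\ker S:\gamma\text{ is balanced}\}.
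 \label{eq:span}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:wide} and~\ref{app:main}. The convergence statements
follow from \eqref{eq:FK}. The identity
$\ip{S[\mu],\overline{e_i}}=\ip{\sigma,\psi_i[\mu]}$ turns the network equation
into one scalar equation for each coefficient.
\end{proof}

The conditions \eqref{eq:side} cannot be dropped. For ReLU, the measure
$\delta_{(\va,b)}-\delta_{(-\va,-b)}$ represents $\va\cdot\xx-b$, although
every term of its expansion is null.

\subsection{The Second Family of Null Elements}

By \eqref{eq:span}, the bias moments determine a null density modulo $\cN$. We
now find which moments occur, assuming that the activation is homogeneous up to
an integrable error. Let $r=k$ be an integer, let $q=0$, and suppose that
\begin{equation}
 \sigma=\sigma_\infty+\sigma_1,\qquad
 \sigma_\infty(z)=c_\pm z^k\quad(\pm z>0),\qquad
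 \sigma_1\text{ bounded},\qquad(1+|z|)^k\sigma_1\in L^1(\RR).
 \label{eq:asymp}
\end{equation}

\begin{definition}[Admissible moments]
For $0\le j\le k$, let $\cK_j$ be the space of measures $\nu$ on
$\RR^m\setminus\{0\}$ with finite norm $\int(1+|\va|)^{k-j}\dd|\nu|$ such that
\begin{equation}
 \int\sigma_\infty^{(j)}(\va\cdot\xx)\dd\nu(\va)=0
 \quad\text{for almost every }\xx .
 \label{eq:K}
\end{equation}
Put $\cK:=\cK_0\times\dots\times\cK_k$, with the sum of the norms. Let
$\cK^{\rm ac}$ be the subspace of absolutely continuous tuples.
\end{definition}

\begin{theorem}[Complete decomposition of the null space]\label{thm:second}
Under \eqref{eq:asymp}, the map $M=(M_0,\dots,M_k)$ sends $\ker S$ onto $\cK$.
It has a linear right inverse $E:\cK\to\ker S$, given by \eqref{eq:E}, whose
norm is bounded independently of $m$. Moreover,
\begin{equation}
 \cL_w\cap\ker S=\cN\oplus E[\cK^{\rm ac}],\qquad\dim\cK^{\rm ac}=\infty,
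 \label{eq:direct}
\end{equation}
and the direct sum is topological. If $\mu_f\in\cM_w$ is one solution of
$S[\mu]=f$, then the solutions in $\cM_w$ are exactly the measures
\begin{equation}
 \mu=\mu_f+E[\nu]+\Asum_{i\ge1}R_{\zeta_i}[e_i],
 \qquad\nu\in\cK,\quad\zeta_i\in\cC,\quad\ip{\sigma,\zeta_i}=0,
 \label{eq:complete}
\end{equation}
in which the Abel sum converges narrowly in $\cM_w$. Both $\nu$ and $(\zeta_i)$
are unique.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:second}. Condition \eqref{eq:K} is read from the network
at infinity. For the converse, we exchange neurons of different steepness and
cancel the integrable difference by a one-dimensional ridgelet transform.
\end{proof}

\section{Examples of Admissible Moments: Gaussian, Sigmoidal, and ReLU-Type
Activations}\label{sec:examples}

The following activations satisfy \eqref{eq:asymp}. The space $\cK$ depends
only on $k$ and $\sigma_\infty$, so the quotient $(\cL_w\cap\ker S)/\cN$ is the
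same for all entries of a row.
\begin{center}
\begin{tabular}{lcc}
\toprule
activation & $k$ & $\sigma_\infty(z)$\\
\midrule
Gaussian density & $0$ & $0$\\
$\tanh$ & $0$ & $\sign z$\\
Heaviside, logistic, Gaussian distribution function & $0$ & $\mathbf 1_{z>0}$\\
ReLU, softplus, GELU, SiLU & $1$ & $z_+$\\
$z_+^k$ & $k$ & $z_+^k$\\
\bottomrule
\end{tabular}
\end{center}

\begin{example}[Gaussian density]
Condition \eqref{eq:K} is empty. Every finite measure on the slopes is
therefore the marginal of a null element.
\end{example}

\begin{example}[Hyperbolic tangent]
The density $\gamma(\va,b)=e^{-|\va|^2-b^2}$ is null because $\tanh$ is odd. By
Lemma~\ref{lem:moment}, every linear combination $\eta$ of integrable ridgelet
transforms satisfies
$\|\gamma-\eta\|_{L^1}\ge\|M_0[\gamma]\|_\TV=\|\gamma\|_{L^1}$. No such
combination is closer to $\gamma$ than zero is. The second family also goes
beyond parity: the null element $E[\delta_{2\va}-\delta_\va]$ has a marginal
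that is not invariant under $\va\mapsto-\va$.
\end{example}

\section{Further Developments: Stable Selection of a Particular Solution}
\label{sec:select}

In the Hilbert theory, the minimum-norm solution is a ridgelet transform and
depends linearly on the target. To pose the corresponding question for
measures, give $\cB:=S[\cM_w]$ the Banach norm
$\|f\|_\cB:=\inf\{\|\mu\|_w:S[\mu]=f\}$. The answer now depends on the
activation.

\begin{theorem}[Existence and nonexistence of stable solution maps]
\label{thm:select}\leavevmode
\begin{enumerate}
\item Let $r=q=0$ and $\sigma,\sigma''\in L^1(\RR)$. For every $f\in\cB$, the
Abel sum $Q[f]:=\Asum_if_iR_{\psi_0}[e_i]$ exists, and
\[
 S[Q[f]]=f,\qquad\|Q[f]\|_\TV\le C\|f\|_\cB ,
\]
where $C$ depends only on $\sigma$ and $\psi_0$, and not on $m$.
\item Let $r=k$ be an integer and $q=0$. Suppose that $g:=\sigma^{(k+1)}$ is a
function with $(1+|z|)^kg\in L^1(\RR)$ and $\int g\ne0$. Then, for every $m$,
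no Lipschitz map $Q:\cB\to\cM_w$ satisfies $S[Q[f]]=f$ for all $f\in\cB$. In
particular, $\ker S$ is not complemented in $\cM_w$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:select}. In part~1, $QS$ is given by an integrable kernel
in two variables. In part~2, a solution map would force weakly null sequences
in $L^1[0,1]$ to converge in norm.
\end{proof}

Part~1 covers the Gaussian density. Part~2 covers $\tanh$, the logistic
function and $\arctan$ with $k=0$, and softplus, GELU, SiLU and ELU with $k=1$.

\section{Discussion}\label{sec:discussion}

We compare the two structure theorems and list what remains open.

\subsection{Hilbert and Measure Formulations}

Neither $\cG$ nor $\cM_w$ contains the other, since elements of $\cG$ need not
be integrable. The coefficients \eqref{eq:Pt} are those of \citet{SII}, written
in the preactivation variable. On $\cG$ their series is orthogonal, so its Abel
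means converge too, and the same series therefore represents the parameters of
both classes. They can use any orthonormal basis, whereas we use
\eqref{eq:basis}. The weaker convergence in Theorem~\ref{thm:main} is
unavoidable: a norm limit of combinations of separated elements is always a
balanced density, and for every balanced density our means do converge in norm.

\subsection{Scope}

We do not know whether some orthonormal basis gives norm convergence of the
ordinary partial sums for all balanced densities. Theorem~\ref{thm:main} holds
for every non-polynomial tempered activation, but the range of $M$ on $\ker S$
is determined only under \eqref{eq:asymp}, which excludes $\arctan$ and ELU.
The two parts of Theorem~\ref{thm:select} do not cover all activations.

\section{Conclusion}

The ridgelet description of the solutions of a network equation extends to
parameter measures, including finite networks, once the series is summed with
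suitable Abel factors. Bias moments are the exact obstruction to norm
convergence for densities. For standard activations they parametrize a second
infinite-dimensional family of null elements, and the two families together
give the whole null space.

\appendix
\section{Proofs and Auxiliary Estimates}
Constants $C$ may change from line to line.

\subsection{Proof of the Moment Obstruction}\label{app:moment}

Let $\gamma$ be separated and put $m_j(\va):=\int b^j\gamma(\va,b)\dd b$.
Suppose that $j\le k$ is the first index with $m_j\ne0$. Taylor's formula and
dominated convergence give
\[
 \omega^{-j}\gamma^\sharp(\cdot,\omega)\longrightarrow\frac{(-\ii)^j}{j!}m_j
 \quad\text{in }L^1(\RR^m)\text{ as }\omega\to0 .
\]
For almost every $\omega$, the functions $\gamma^\sharp(2\,\cdot,\omega)$ and
$\gamma^\sharp(\cdot,2\omega)$ are both multiples of $G(2\omega\,\cdot)$.
Linear dependence of a pair passes to norm limits, so $m_j(2\va)=c\,m_j(\va)$
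for a constant $c$. Taking $L^1$ norms gives $|c|=2^{-m}$. Thus $|m_j|$ has the
same integral over all dyadic annuli. Since it is integrable, $m_j=0$, a
contradiction.\qed

\subsection{Proof of the Properties of the Basis}\label{app:basis}

Since $V(y)\ge2+4y^2$, comparison with the harmonic oscillator gives
$\varepsilon_n\ge4n+4$. The number of harmonics of degree $\ell$ grows
polynomially in $\ell$, so $\sum_i\lambda_i^{-d}<\infty$ for large $d$.

From $\|v_n'\|_2^2\le\varepsilon_n$ we get
$\|v_n\|_\infty\le\varepsilon_n^{1/4}$ and $v_n(\pm\infty)=0$. Given $N\ge1$,
choose $y_0>0$ with $V(y_0)=\varepsilon_n+N^2$. On $|y|\ge y_0$ we have
$v_n''=(V-\varepsilon_n)v_n$ with $V-\varepsilon_n\ge N^2$. The maximum
principle gives $|v_n(y)|\le\|v_n\|_\infty e^{-N(|y|-y_0)}$ there, and this
bound is trivial for $|y|\le y_0$. Since $e^{2y_0}\le V(y_0)$,
\[
 |v_n(y)|\le\varepsilon_n^{1/4}(\varepsilon_n+N^2)^{N/2}e^{-N|y|}
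 \qquad(y\in\RR,\ N\ge1).
\]
Bounds of the same type, polynomial in $\varepsilon_n$, follow for $v_n''$ from
the equation, and then for $v_n'$ from
$|v'(y)|\le\max_{[y,y+1]}2|v|+\max_{[y,y+1]}|v''|$. Differentiating the
equation gives them for all higher derivatives. By the Sobolev embedding on the
sphere, every derivative of $Y$ is bounded by a polynomial in $\ell$. Passing
to Cartesian derivatives in \eqref{eq:basis} costs only powers of
$|\xxi|^{-1}$. This proves the bound on $p_N(e_i)$.

In particular $e_i\in\Sch_0$, so polynomials annihilate $\overline{e_i}$.
Conversely, let $\widehat\varphi\in C_c^\infty(\RR^m\setminus\{0\})$. In the
variables $(y,\uu)$, the function $|\xxi|^{m/2}\widehat\varphi$ lies in the
domain of every power of $-\partial_y^2-\Delta_{\mathbb S^{m-1}}+V$. Its
coefficients therefore decay faster than every power of $\lambda_i$, and the
expansion of $\varphi$ in $\{e_i\}$ converges in $\Sch(\RR^m)$. If $f$
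annihilates every $\overline{e_i}$, it annihilates every such
$\overline\varphi$. Then $\widehat f$ is supported at the origin, and $f$ is a
polynomial.\qed

\subsection{Proof of the Term Estimates}\label{app:term}

Fix an integer $n>r+q+m+1$ and put $N:=2n+m+2$. Since
$[\va]\le[\omega\va][\omega]$, the $\omega$-derivatives of \eqref{eq:R} of
order at most $n$ are bounded by
\[
 Cp_N(g)p_N(\psi)[\va]^n[\omega]^m[\omega\va]^{-N}[\omega]^{-N}
 \le Cp_N(g)p_N(\psi)[\va]^{-n}[\omega]^{-2}.
\]
The function \eqref{eq:R} vanishes to infinite order at $\omega=0$. Fourier
inversion and integration by parts give
$|R_\psi[g](\va,b)|\le Cp_N(g)p_N(\psi)[\va]^{-n}(1+|b|)^{-n}$. This is
integrable against $w$, which proves the first bound.

Next let $\mu=\delta_{(\va',b')}$ and $\uu=\va'/|\va'|$. The identity
$\varphi_\uu^\sharp(\omega)=\widehat\varphi(\omega\uu)$ gives
$p_N(\varphi_\uu)\le p_N(\varphi)$. Together with \eqref{eq:Psi.hat} and
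\eqref{eq:R}, it also gives
\[
 R_{\Psi[\mu;\varphi]}[g](\va,b)
 =|\va'|^{-m-1}R_{\varphi_\uu}[g]\Bigl(\frac{\va}{|\va'|},\frac{b-b'}{|\va'|}\Bigr).
\]
Because $w(|\va'|\va,\,b'+|\va'|b)\le w(\va',b')w(\va,b)$, the norm of this
function is at most $w(\va',b')\|R_{\varphi_\uu}[g]\|_w$. This proves the
second bound for a point mass. The general case follows by integration against
$\mu$.\qed

\subsection{Proof of the Probabilistic Formula}\label{app:FK}

Both sides of \eqref{eq:FK} are integrals against $\mu$ of their values at
point masses, so let $\mu=\delta_{(\va',b')}$. A finite measure is determined
by the test functions $F(\va)e^{-\ii\omega b}$ with
$F\in C_c(\RR^m\setminus\{0\})$ and $\omega\ne0$. Fix one of them, and write
\[
 \uu'=\va'/|\va'|,\qquad y'=\log|\omega\va'|,\qquad
 \va=e^y|\va'|\uu,\qquad\mathrm d\va=|\va|^m\dd y\dd\uu .
\]
Let $G_t(y_1,y_2):=\sum_ne^{-t\varepsilon_n}v_n(y_1)v_n(y_2)$. Let $H_t$ be the
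heat kernel of the sphere, so that $H_t(\cdot,\uu')$ is the density of
$O_t\uu'$ and $H_t(-\uu,-\uu')=H_t(\uu,\uu')$. By \eqref{eq:Psi.hat},
\eqref{eq:R} and \eqref{eq:basis},
\begin{align*}
 P_t[\mu]^\sharp(\va,\omega)
 &=e^{-\ii\omega b'}(2\pi)^{-m}|\omega|^m\sum_ie^{-t\lambda_i}
   \widehat e_i(\omega\va)\overline{\widehat e_i(\omega\va')}\\
 &=e^{-\ii\omega b'}e^{-m^2t/4}\,|\va|^{-m}e^{my/2}\,
   G_t(y'+y,y')H_t(\uu,\uu').
\end{align*}
For the continuous nonnegative potential $V$, the Feynman--Kac formula
\citep[Section~6]{Simon} states that
\[
 \int G_t(y'+y,y')h(y)\dd y
 =\EE\Bigl[e^{-\int_0^tV(y'+B_s)\dd s}\,h(B_t)\Bigr],\qquad h\in C_c(\RR).
\]
The integral of our test function against $P_t[\mu]$ is therefore
\[
 e^{-\ii\omega b'}\,\EE\Bigl[e^{mB_t/2-m^2t/4}\,
 e^{-\int_0^tV(y'+B_s)\dd s}\,F(e^{B_t}O_t\va')\Bigr].
\]
Since $B_t$ has variance $2t$, the first factor in the expectation is the
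Cameron--Martin density that adds the drift $ms$ to $B_s$. The expression
becomes
\[
 e^{-\ii\omega b'}\,\EE\Bigl[e^{-X_t^+\omega^2|\va'|^2}
 \bigl(1-\phi^\sharp(L_t|\va'|\omega)\bigr)F(e^{W_t}O_t\va')\Bigr].
\]
This is the integral of the test function against the right side of
\eqref{eq:FK}. Finally, $\Gamma$ is a probability density, so $U_t$ does not
increase total variation. The norm bound follows.\qed

\subsection{Wide Averages of Balanced Measures}\label{app:wide}

\begin{lemma}\label{lem:wide}
If $\mu\in\cM_w$ is balanced, then $\|\phi_L\diamond\mu\|_w\le C\|\mu\|_w$ for
all $L>0$, and $\|\phi_L\diamond\mu\|_w\to0$ as $L\to\infty$.
\end{lemma}
\begin{proof}
The function $\phi^\sharp$ is smooth, and its $n$th derivative is
$O(|\omega|^{-2-n})$ at infinity. Hence $\partial^n(\omega^j\phi^\sharp)$ is
integrable for $n\ge j$. It follows that $\phi$ is smooth away from $0$ and
\begin{equation}
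 |\phi^{(j)}(y)|\le C_{j,N}|y|^{-j}(1+|y|)^{-N}\qquad(j,N\ge0).
 \label{eq:phi}
\end{equation}
For $s\in\{0,r\}$ and $n:=\lfloor s\rfloor$, put
\[
 J_s(v):=\int|y|^s\Bigl|\phi(y-v)-\sum_{j=0}^n\frac{(-v)^j}{j!}\phi^{(j)}(y)\Bigr|\dd y .
\]
For $|v|\ge1$, termwise use of \eqref{eq:phi} gives $J_s(v)\le C|v|^s$. For
$0<|v|<1$, the region $|y|\le2|v|$ contributes at most $C|v|^{s+1}$. By
Taylor's theorem, the remaining region contributes at most
\[
 C|v|^{n+1}\int_{|y|>2|v|}|y|^{s-n-1}(1+|y|)^{-2}\dd y
 \le C|v|^{n+1}\bigl(1+\log(1/|v|)\bigr).
\]
Thus $J_s(v)\le C|v|^s$ for all $v$, $J_s(0)=0$, and $J_s(v)=o(|v|^s)$ as
$v\to0$.

Disintegrate $\mu=\int\delta_\va\otimes\mu_\va\dd\pi(\va)$, where $\pi$ is the
slope marginal of $|\mu|$. For almost every $\va$, the moments of $\mu_\va$ of
order at most $k$ vanish. We may therefore subtract the Taylor polynomial
inside the convolution. With $\Lambda:=L|\va|$, this gives
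\[
 \int|z|^s\,|\phi_\Lambda*\mu_\va(z)|\dd z
 \le\int\Lambda^sJ_s(b/\Lambda)\dd|\mu_\va|(b).
\]
The last integrand is at most $C|b|^s$ and tends to zero as $L\to\infty$. Since
$w$ is comparable to $(1+|\va|^{-1})^q\bigl((1+|\va|)^r+|b|^r\bigr)$, both
claims follow by integration in $\va$ and dominated convergence.
\end{proof}

\subsection{Proof of the Structure Theorem for Measures}\label{app:main}

\emph{The first term of \eqref{eq:FK}.}
Let $t\le1$ and $W^*:=\sup_{s\le1}|W_s|$. The map \eqref{eq:map} increases $w$
by a factor of at most $e^{(2r+q)W^*}(1+|y|)^r$. This factor is integrable with
respect to the probability and $\Gamma(y)\dd y$. In particular,
\begin{equation}
 \|U_t[\mu]\|_w\le Ce^{(2r+q)W^*}\|\mu\|_w .
 \label{eq:U}
\end{equation}
As $t\downarrow0$, almost surely $W_t\to0$, $O_t\to I$, $X_t^\pm\to0$ and
$L_t\to\infty$. Dominated convergence gives $\EE\,U_t[\mu]\to\mu$ narrowly for
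$\mu\in\cM_w$. For fixed $y$, \eqref{eq:map} is a diffeomorphism of $\Theta$
with Jacobian $e^{mW_t}$, and it tends to the identity. Hence
$\EE\|U_t[\gamma]-\gamma\|_w\to0$ for $\gamma\in C_c(\Theta)$. By
\eqref{eq:U} and density, this holds for all $\gamma\in\cL_w$.

\emph{The second term of \eqref{eq:FK}.}
The convolution of $\phi_L$ with a probability density has $L^1$ norm at most
$\|\phi\|_1$ and supremum at most $\|\phi\|_\infty/L$. The total variation of
$\EE\,U_t[\phi_{L_t}\diamond\mu]$ on $\{|b|\le b_0\}$ is therefore at most
\[
 \EE\int\min\Bigl\{\|\phi\|_1,\frac{2b_0\|\phi\|_\infty}{L_t|\va|}\Bigr\}
 \dd|\mu|(\va,b),
\]
which tends to zero. If $\mu\in\cM_w$ is balanced, then Lemma~\ref{lem:wide},
\eqref{eq:U} and dominated convergence give the stronger conclusion
$\|\EE\,U_t[\phi_{L_t}\diamond\mu]\|_w\to0$.

\emph{Part 1.}
Apply these two steps with $w=1$. Together with the uniform bound in
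Proposition~\ref{prop:FK}, they show that $P_t[\mu]\to\mu$ weak-*, and in $L^1$
on slabs for densities. Thus the expansion exists, and the coefficients
determine $\mu$.

Now let $(\psi_i)$ have bounded means $\gamma_t$, and let $\mu\in\cM$ be a
weak-* cluster point of $\gamma_t$ as $t\downarrow0$. Lemma~\ref{lem:reconst}
and \eqref{eq:Psi.bound} give $\psi_j[\gamma_t]=e^{-t\lambda_j}\psi_j$. For
$\tau^\sharp\in C_c^\infty(\RR\setminus\{0\})$, the functional
$\eta\mapsto\ip{\tau,\psi_j[\eta]}$ on $\cM$ is integration against
\[
 F(\va,b)=\frac1{2\pi}\int\tau^\sharp(\omega)
 \overline{\widehat e_j(\omega\va)}\,e^{-\ii\omega b}\dd\omega .
\]
One integration by parts gives $|F|\le C[\va]^{-1}(1+|b|)^{-1}$, so
$F\in C_0(\Theta)$. Hence $\ip{\tau,\psi_j[\mu]}=\ip{\tau,\psi_j}$ for all such
$\tau$. The continuous Fourier transforms of $\psi_j[\mu]$ and $\psi_j$ agree
away from zero, so $\psi_j[\mu]=\psi_j$. This proves the converse and the
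uniqueness of the expansion.

\emph{Part 2.}
By definition, $\ip{S[\mu],\overline{e_i}}=\ip{\sigma,\psi_i[\mu]}$. Put
$\zeta_i:=\psi_i[\mu]-f_i\psi_0\in\cC$. By part~1, this is the only sequence
for which the Abel sum in \eqref{eq:general} equals $\mu$. By \eqref{eq:psi0},
\[
 \ip{\sigma,\zeta_i}=\ip{S[\mu]-f,\overline{e_i}},
\]
and Lemma~\ref{lem:basis} gives the equivalence. Lemma~\ref{lem:term} shows
that $R_{\zeta_i}[e_i]\in\cL_w$, and Lemma~\ref{lem:reconst} shows that it is
null when $\ip{\sigma,\zeta_i}=0$.

If $f\in S[\cM_w]$, the polynomial $S[\mu]-f$ also lies in $S[\cM_w]$. Apply
\eqref{eq:Psi.bound} to the translates of a test function with integral one.
The result is a polynomial in the translation parameter with the same leading
part and with growth $O(|\xx|^r)$. The degree is thus at most $k$. A polynomial
of such degree that satisfies \eqref{eq:side} is orthogonal to itself for the
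Gaussian weight, so it vanishes.

\emph{Part 3.}
For balanced parameters, the two steps above give narrow convergence, and norm
convergence for densities. Conversely, \eqref{eq:Pt} converges in $\cL_w$, so
Lemma~\ref{lem:moment} shows that each $P_t[\mu]$ is balanced. Testing against
$F(\va)b^j$ with $F\in C_c$ shows that narrow limits, and hence norm limits,
are balanced.

The right side of \eqref{eq:span} is closed and contains the separated null
elements. If $\gamma$ belongs to it, then $P_t[\gamma]\in\cN$ by part~2 with
$f=0$, and $P_t[\gamma]\to\gamma$ in norm. Hence $\gamma\in\cN$.\qed

\subsection{Proof of the Complete Decomposition}\label{app:second}

Put $c_j:=(-1)^j/j!$. For $j\le k$, the distributional derivative
$\sigma_\infty^{(j)}$ is a function, positively homogeneous of degree $k-j$.

\emph{Step 1: the moments of a null element lie in $\cK$.}
The inequality $|b|^j(1+|\va|)^{k-j}\le w(\va,b)$ shows that $M$ is bounded for
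the stated norms. Set
\[
 \Delta(y,b):=\sigma(y-b)-\sum_{j=0}^kc_jb^j\sigma_\infty^{(j)}(y).
\]
Taylor's formula is exact for $\sigma_\infty$ when $|y|>|b|$. Hence
$|\Delta(y,b)|\le|\sigma_1(y-b)|+C|b|^k\mathbf 1_{|y|\le|b|}$. So $\Delta$ is
$O((1+|b|)^k)$ and is integrable in $y$. Let $F_j(\xx)$ be the left side of
\eqref{eq:K} for $\nu=M_j[\mu]$. If $S[\mu]=0$, then for each $\Lambda>0$ and
almost every $\xx$,
\[
 0=S[\mu](\Lambda\xx)=\sum_{j=0}^kc_j\Lambda^{k-j}F_j(\xx)
 +\int\Delta(\Lambda\va\cdot\xx,b)\dd\mu(\va,b).
\]
For fixed $(\va,b)\in\Theta$, the $L^1$ norm of
$\xx\mapsto\Delta(\Lambda\va\cdot\xx,b)$ on a ball is $O(1/\Lambda)$. By
dominated convergence, the last term tends to zero in $L^1_{\rm loc}$ as
$\Lambda\to\infty$. A polynomial in $\Lambda$ that tends to zero has zero
coefficients, so every $F_j$ vanishes.

\emph{Step 2: one-dimensional blocks.}
Write $S^1$ for synthesis in dimension one, and $R^1$ for $R_{\psi_0}$ in
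dimension one. Then
\begin{equation}
 R^1[g](\alpha,\beta)=\int g(z)\varrho(\alpha z-\beta)\dd z,\qquad
 \varrho^\sharp(\omega):=\frac{|\omega|}{2\pi}\psi_0^\sharp(\omega),
 \label{eq:R1}
\end{equation}
and $\varrho\in\Sch_0(\RR)$. Choose an even $\chi$ such that
$\chi^\sharp\in C_c^\infty(\RR)$ equals $1$ near $0$. The functions
$\chi_j:=c_j\chi^{(j)}$ satisfy $\int y^l\chi_j(y)\dd y=\delta_{lj}$. For
$\Lambda\ge1$ define
\[
 g_{j,\Lambda}:=\chi_j*\bigl(\Lambda^{-k}\sigma_1(\Lambda\,\cdot)\bigr),\qquad
 \kappa_{j,\Lambda}:=\Lambda^{-k}\int\chi_j(y)\,\delta_{(\Lambda,\Lambda y)}\dd y
 -R^1[g_{j,\Lambda}].
\]
The first part of $\kappa_{j,\Lambda}$ has weighted norm at most
$\int|\chi_j(y)|(2+|y|)^k\dd y$. The supports of $\chi^\sharp$ and
$\psi_0^\sharp$ show, by \eqref{eq:R}, that $R^1[g_{j,\Lambda}]$ vanishes for
$|\alpha|$ larger than a fixed constant. Thus \eqref{eq:R1} gives
\[
 \|R^1[g_{j,\Lambda}]\|_w\le C\int(1+|z|)^k|g_{j,\Lambda}(z)|\dd z
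 \le C\int(1+|z|)^k|\sigma_1(z)|\dd z .
\]
The first part represents $\chi_j*\sigma_\infty+g_{j,\Lambda}$. The density
$R^1[g_{j,\Lambda}]$ represents $g_{j,\Lambda}$ and is balanced, by
Lemmas~\ref{lem:reconst} and~\ref{lem:moment}. Therefore, uniformly in
$\Lambda\ge1$ and for $0\le j,l\le k$,
\begin{equation}
 \|\kappa_{j,\Lambda}\|_w\le C,\qquad
 S^1[\kappa_{j,\Lambda}]=\chi_j*\sigma_\infty,\qquad
 M_l[\kappa_{j,\Lambda}]=\delta_{lj}\,\Lambda^{j-k}\delta_\Lambda .
 \label{eq:block}
\end{equation}

\emph{Step 3: the right inverse.}
For $0<|\vv|\le1$, let $\kappa^\vv$ be the image of a one-dimensional parameter
$\kappa$ under $(\alpha,\beta)\mapsto(\alpha\vv,\beta)$. Then
$\|\kappa^\vv\|_w\le\|\kappa\|_w$ and
$S[\kappa^\vv](\xx)=S^1[\kappa](\vv\cdot\xx)$. With $\uu=\va/|\va|$, define
\[
 \eta_{j,\va}:=
 \begin{cases}
 |\va|^{k-j}\kappa_{j,|\va|}^{\uu}, & |\va|\ge1,\\[2pt]
 \kappa_{j,1}^{\va}-\kappa_{j,1+1/|\va|}^{\va}
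 +|\va|^{k-j}\kappa_{j,1+|\va|}^{\uu}, & 0<|\va|<1,
 \end{cases}
\]
and
\begin{equation}
 E[\nu_0,\dots,\nu_k]:=\sum_{j=0}^k\int\eta_{j,\va}\dd\nu_j(\va).
 \label{eq:E}
\end{equation}
For $|\va|<1$, the outputs of the first two terms of $\eta_{j,\va}$ cancel. The
moments of the last two terms are carried by the point $(1+|\va|)\uu$ and
cancel as well. In both cases \eqref{eq:block} gives
\[
 \|\eta_{j,\va}\|_w\le C(1+|\va|)^{k-j},\qquad
 M_l[\eta_{j,\va}]=\delta_{lj}\,\delta_\va,\qquad
 S[\eta_{j,\va}](\xx)=c_j|\va|^{k-j}(\chi*\sigma_\infty^{(j)})(\uu\cdot\xx).
\]
The constant involves only one-dimensional quantities. So $E$ is bounded
independently of $m$, and $ME=I$.

Define $Z\in\Sch(\RR^m)$ by $\widehat Z(\xxi)=\chi^\sharp(|\xxi|)$. Then
$Z_\uu=\chi$ for every unit vector $\uu$. By homogeneity, Fubini's theorem and
\eqref{eq:K},
\[
 S[E[\nu]](\xx)=\sum_{j=0}^kc_j\int Z(\yy)
 \int\sigma_\infty^{(j)}\bigl(\va\cdot(\xx-\yy)\bigr)\dd\nu_j(\va)\dd\yy=0 .
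\]

\emph{Step 4: the decompositions.}
Let $\nu\in\cK^{\rm ac}$. The first part of each block contributes a measure
whose slope is $\va$ or $(1+|\va|)\uu$ and whose bias has a conditional
density. Both slope maps are diffeomorphisms onto their images. The second part
contributes the image of a density in $(\va,\alpha,\beta)$ under
$(\alpha\va,\beta)$ or $(\alpha\uu,\beta)$, and these maps are submersions for
$\alpha\ne0$. Hence $E[\nu]\in\cL_w$.

Thus $EM$ is a bounded projection of $\cL_w\cap\ker S$ onto $E[\cK^{\rm ac}]$,
and its kernel is $\cN$ by \eqref{eq:span}. If $\nu$ is any density on
$\{1<|\va|<2\}$ and $\nu'$ is its image under $\va\mapsto2\va$, then
$\nu'-2^k\nu\in\cK_0$. So $\cK^{\rm ac}$ has infinite dimension, which
completes \eqref{eq:direct}.

If $\mu$ solves the equation, put $\nu:=M[\mu-\mu_f]$. Then $\mu-\mu_f-E[\nu]$
is null and balanced, and Theorem~\ref{thm:main} gives \eqref{eq:complete}.
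Conversely, let $\eta\in\cM_w$ be the Abel sum in \eqref{eq:complete}. Its
means are $P_t[\eta]$, and they are null. For each test function $\varphi$, the
function $(\va,b)\mapsto\ip{S[\delta_{(\va,b)}],\varphi}$ is continuous and
$O(w)$, so narrow convergence gives $S[\eta]=0$. It also makes $\eta$ balanced.
This forces $\nu=M[\mu-\mu_f]$, and then the $\zeta_i$ are unique.\qed

\subsection{Proof of the Selection Theorem}\label{app:select}

\emph{Part 1.}
Put $\kappa:=R^1[\sigma]$. Formula \eqref{eq:R1} gives
$\|\kappa(\alpha,\cdot)\|_1\le C\|\sigma\|_1$. Since $\varrho$ is the second
derivative of a Schwartz function, two integrations by parts give
$\|\kappa(\alpha,\cdot)\|_1\le C\alpha^{-2}\|\sigma''\|_1$. Hence
$\kappa\in L^1(\RR^2)$.

Given $\mu\in\cM$ with $S[\mu]=f$, let $\mu'$ be the image of
$\kappa\otimes\mu$ under
$(\alpha,\beta,\va,b)\mapsto(\alpha\va,\alpha b+\beta)$. The new preactivation
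is $\alpha(\va\cdot\xx-b)-\beta$. The one-dimensional case of
Lemma~\ref{lem:reconst} therefore gives
\[
 \Psi[\mu';\varphi]
 =\int\Psi\bigl[\kappa;\Psi[\delta_{(\va,b)};\varphi]\bigr]\dd\mu(\va,b)
 =\ip{f,\varphi}\psi_0 .
\]
So $S[\mu']=f$ and $\psi_i[\mu']=f_i\psi_0$. By Theorem~\ref{thm:main},
$\mu'=Q[f]$ for every choice of $\mu$. Since
$\|\mu'\|_\TV\le\|\kappa\|_1\|\mu\|_\TV$, taking the infimum over $\mu$ proves
the bound with $C=\|\kappa\|_1$.

\emph{Part 2, Step 1: isolating one direction.}
Write $\xx=(x_1,\xx')$ and $\va=(a_1,\va')$. Define
\[
 D[\mu](z):=\int_{\{\va'=0\}}a_1^{k+1}g(a_1z-b)\dd\mu(\va,b),
 \qquad\|D[\mu]\|_{L^1(\RR)}\le\|g\|_1\|\mu\|_w .
\]
We claim that
\begin{equation}
 S[\mu](\xx)=F(x_1)\quad\Longrightarrow\quad D[\mu]=F^{(k+1)}.
 \label{eq:D}
\end{equation}
For $m=1$ this follows by differentiation. For $m\ge2$, take
$\tau\in C_c^\infty(\RR)$ and $\varpi\in C_c^\infty(\RR^{m-1})$ with
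$\int\varpi=1$. Test $\partial_1^{k+1}S[\mu]$ against
$\tau(x_1)\Lambda^{1-m}\varpi(\xx'/\Lambda)$ to obtain
\[
 \ip{F^{(k+1)},\tau}=\int\Bigl[a_1^{k+1}\iint
 g(a_1x_1+\Lambda\va'\cdot\yy-b)\tau(x_1)\varpi(\yy)\dd x_1\dd\yy\Bigr]\dd\mu(\va,b).
\]
Integrating first in $x_1$ bounds the bracket by $C|a_1|^k$. If $\va'\ne0$,
integrating first in $\yy$ shows that it is $O(1/\Lambda)$. Letting
$\Lambda\to\infty$ proves \eqref{eq:D}.

\emph{Step 2: embedding $L^1[0,1]$ in $\cB$.}
Let $\|h\|_{(k)}:=\int(1+|y|)^k|h(y)|\dd y<\infty$ and $c:=\int g$. For
$\alpha\ge1$, the measure
\[
 \mu:=c^{-1}\alpha^{-k}\int h(y)\,\delta_{((\alpha,0),\,\alpha y)}\dd y
\]
satisfies $\|\mu\|_w\le2^k|c|^{-1}\|h\|_{(k)}$ and
$D[\mu]=c^{-1}h*\alpha g(\alpha\,\cdot)$. The convolution kernels form an
approximate identity for $\|\cdot\|_{(k)}$, so
$\|h-D[\mu]\|_{(k)}\le\|h\|_{(k)}/2$ for large $\alpha$. Repeat with the
residual and sum the geometric series. This gives $\mu_h$ supported in
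$\{\va'=0\}$ with $D[\mu_h]=h$ and $\|\mu_h\|_w\le C\|h\|_{(k)}$.

The function $S[\mu_h]$ depends only on $x_1$ and has $(k+1)$st derivative $h$.
It is thus determined by $h$ modulo the finite-dimensional space of polynomials
in $x_1$ of degree at most $k$ that lie in $\cB$. Let $\Pi$ be a bounded
projection of $\cB$ with that space as kernel. Then $J[h]:=\Pi S[\mu_h]$ is a
bounded linear map from $L^1[0,1]$ to $\cB$. By \eqref{eq:D}, $S[\mu]=J[h]$
implies $D[\mu]=h$.

\emph{Step 3: the contradiction.}
We use the theorem of \citet{GK}: if a bounded linear map from a real Banach
space onto a separable Banach space has a Lipschitz right inverse, then it has
a bounded linear right inverse. Suppose that $Q$ exists. Apply the theorem to
$S:S^{-1}[\cB_0]\to\cB_0$, where $\cB_0$ is the closure of the range of $J$. We
obtain a bounded real-linear $Q':\cB_0\to\cM_w$ with $SQ'=I$.

The functions $h_n(y):=e^{2\pi\ii ny}$ are weakly null in $L^1[0,1]$. Hence
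$\mu_n:=Q'J[h_n]$ is weakly null in $\cM_w$, while $D[\mu_n]=h_n$ has norm one.
The measures $w\mu_n$ have weakly null densities with respect to a common
finite measure. By the Dunford--Pettis theorem these densities are uniformly
integrable. Given $\epsilon>0$, there is therefore a compact set
$K\subset\Theta$ outside which every $w|\mu_n|$ has mass at most $\epsilon$.

On $\{\va'=0\}$, the map
$(\va,b)\mapsto w(\va,b)^{-1}a_1^{k+1}g(a_1\,\cdot-b)$ is continuous into
$L^1(\RR)$ and bounded by $\|g\|_1$. On $K\cap\{\va'=0\}$ it is uniformly
within $\epsilon$ of a Borel map with finitely many values. Since
$(w\mu_n)(A)\to0$ for every Borel set $A$,
\[
 \limsup_n\|D[\mu_n]\|_1\le\epsilon\bigl(\|g\|_1+\sup_n\|\mu_n\|_w\bigr).
\]
As $\epsilon$ is arbitrary, this contradicts $\|D[\mu_n]\|_1=1$. Finally, $S$
would map a closed complement of $\ker S$ isomorphically onto $\cB$, and its
inverse would be a Lipschitz solution map. So there is no such complement.\qed

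\end{document}
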